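# WEAK FENCHEL DUALITY IN GENERAL POSITION FOR ARBITRARY VECTOR OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimization of a vector function $f(Ax+z)$ over a compact subanalytic set $G$ is studied without convexity, semicontinuity or measurability of $f$. The following two properties of $G$ are proved to be equivalent: for every $f$ bounded below, the weak Fenchel dual problem has no gap at almost every $(A,z)$; and $AG$ is the closure of its interior for almost every $A$. For such $G$, one logarithmic penalty function serves all locally bounded objectives that are bounded below. At almost every $(A,z)$ it is exact on the entire optimal set, with a single multiplier. For the other compact subanalytic sets, no penalty function serves even all bounded continuous objectives. The proof rests on a maximal inequality of Nikodym type, whose logarithmic loss is absorbed by averaging over scales. Examples show that subanalyticity cannot be omitted and that ordinary stability can fail on a set of positive measure.

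**Key words:** weak Fenchel duality, nonconvex vector optimization, exact penalty, subanalytic set, maximal inequality

**Mathematics Subject Classification:** 90C46, 90C29, 90C31, 32B20, 42B25

## 1 Introduction

Tanino [16, 17] based conjugate duality for convex vector problems on the supremum of a set. For nonconvex scalar problems, Azimov and Gasimov [1] replaced supporting hyperplanes by cones, which led to the weak Fenchel dual of [12]. Küçük, Atasever Güvenç and Küçük [13] combined the two theories. They constructed a weak Fenchel dual for nonconvex vector problems and proved strong duality under stability, that is, weak subdifferentiability of the value map. The related link between calmness and exact penalization is treated in [3, 10], and a recent scalar theory of conic conjugation appears in [9].

Stability is a joint property of the objective and the feasible set, and it is hard to verify for non-Lipschitz objectives. Generic results avoid this verification. Scalar problems are calm at almost every right-hand side of their inequality constraints [5], and on a dense set of more general perturbations [3]. For tame data, nonsmooth Sard theorems yield generic constraint qualifications and transversality [2, 8, 11]. These almost-everywhere results use either monotonicity in the perturbation or tameness of all the sets involved.

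In this article we ask which feasible sets make weak Fenchel duality hold in general position for *every* objective. Let $G\subset\mathbb R^n$ be compact and subanalytic, for instance a subset of a box defined by finitely many analytic equations and nonstrict inequalities. Consider the feasible sets $AG+z\subset\mathbb R^m$. Theorem 5.3 shows that the following are equivalent:

- $AG$ is the closure of its interior for almost every $A$.
- For every objective bounded below, strong duality holds at almost every $(A,z)$.
- One penalty function is exact at almost every $(A,z)$ for every locally bounded objective that is bounded below.

For $m=n$ the first condition is $G=\operatorname{cl}\operatorname{int}G$. It also holds whenever $G$ has dimension at least $m$ at each point, so equality, sparsity and rank constraints are allowed. The exceptional null set depends on the objective. For lower semicontinuous objectives the absence of a gap is elementary. For them, the new content is the universal penalty and a universal modulus of continuity of the optimal set (Theorem 5.2).

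The geometric core is that almost no affine image of such a set $G$ merely touches a given arbitrary set $K$, with a bound uniform in $K$. For convex bodies the qualitative statement follows from the Lebesgue density theorem. That argument fails when $G$ or its image has cuspidal edges. The touching positions are then accessible only along thin neighborhoods of planes of varying direction, as in Nikodym's sets of positive measure [15], and the usual maximal estimate [6] has a logarithmic loss. We prove that a sum over $L$ scales costs only $O(L)$, so that the average costs $O(1)$. The grouping of frequencies is in the spirit of the Rademacher–Menshov argument for directional Hilbert transforms [4].

Section 2 contains the preliminaries. The maximal inequality is proved in Section 3, and the estimate for touching positions in Section 4. Section 5 presents the duality theorems, and Section 6 gives two examples.

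## 2 Mathematical Preliminaries

Let $Y=\mathbb R^p$ be ordered by a closed, convex, pointed cone $C$, and fix $e\in\operatorname{int}C$. Euclidean norms of vectors and matrices are denoted by $|\cdot|$, and Lebesgue measure by $\operatorname{vol}$.

We use Sup and Inf in $Y\cup\{\pm\infty\}$ in the sense of [16, 17]. For $M\subset Y$, the set $\operatorname{Inf}M$ is the boundary of $\operatorname{cl}(M+C)$. It is read as $\{+\infty\}$ if $M=\emptyset$, and as $\{-\infty\}$ if $\operatorname{cl}(M+C)=Y$. The points of $Y$ strictly below $\operatorname{Inf}M$ form the complement of $\operatorname{cl}(M+C)$. The supremum of a set and the collection of points strictly below that set determine each other. Hence

$$\operatorname{Sup}\bigcup_\iota\operatorname{Inf}M_\iota=\operatorname{Inf}M\iff\bigcap_\iota\operatorname{cl}(M_\iota+C)=\operatorname{cl}(M+C).\tag{2.1}$$

Let $\Omega=\mathbb R^{m\times n}\times\mathbb R^m$, where $m,n\ge1$. An element $\omega=(A,z)$ acts by $\omega x=Ax+z$. The closed ball of radius $R$ about $0$ in $\Omega$ is denoted by $\Omega_R$. For a nonempty compact set $G\subset\mathbb R^n$ and $f:\mathbb R^m\to Y\cup\{+\infty\}$, consider

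$$(VO_\omega)\qquad\operatorname{Inf}\{f(k)\mid k\in\omega G\}.$$

Values $+\infty$ are discarded throughout. With the vectorial norm $|\!|\!|u|\!|\!|=|u|e$ and the Fenchel perturbation $f(k+u)$, the dual problem of [13, Section 6] is

$$(D^w_\omega)\qquad\operatorname{Sup}\bigcup_{V\in L(\mathbb R^m,Y),\ d\ge0}\operatorname{Inf}M(V,d),$$

where

$$M(V,d)=\{f(k+u)-Vu+d|u|e\mid k\in\omega G,\ u\in\mathbb R^m\}.$$

Strong duality means $\operatorname{Inf}(VO_\omega)=\operatorname{Sup}(D^w_\omega)$. Put

$$P(\omega)=f(\omega G)+C,\qquad K_y=\{k\mid f(k)\le y\}.$$

Then $y\in P(\omega)$ if and only if $K_y$ meets $\omega G$. We call $f$ bounded below if $f\ge y_0$ for some $y_0\in Y$.

Lemma 2.1 turns strong duality into a question about intersections.

**Lemma 2.1.**

i) *Let $f$ be bounded below. Suppose that, for each $y\in\mathbb Q^p$, the set $\omega G$ meets $K_y$ whenever it meets $\operatorname{cl}K_y$. Then strong duality holds at $\omega$.*

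ii) *Let $f=-e$ on a set $K$ and $f=0$ elsewhere. If $\omega G$ meets $\operatorname{cl}K$ but not $K$, then strong duality fails at $\omega$.*

*Proof.* i) Taking $u=0$ gives $P(\omega)\subset M(V,d)+C$. Let $y\notin\operatorname{cl}P(\omega)$, and choose a rational $y'\in y+\operatorname{int}C$ outside $P(\omega)$. The compact set $\omega G$ misses $\operatorname{cl}K_{y'}$, so their distance is at least some $\delta>0$.

If $k\in\omega G$ and $f(k+u)+d|u|e\le y'$, then $|u|\ge\delta$, and hence $y_0+d\delta e\le y'$. This is impossible for large $d$. For such $d$, the neighborhood $y'-\operatorname{int}C$ of $y$ misses $M(0,d)+C$. Now apply (2.1).

ii) Here $P(\omega)=C$, whereas $-e\in\operatorname{cl}M(V,d)$ for every $(V,d)$. $\square$

Below, *definable* means globally subanalytic. Compact subanalytic sets are definable. We use the following facts from [7].

- **(S1)** Definability is preserved by first-order formulas, and definable families of nonempty sets have definable selections.
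- **(S2)** A definable set splits into finitely many $C^1$ cells on which a given definable map is $C^1$. Definable maps do not raise dimension, and $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$ for definable $Z\neq\emptyset$. The points near which $Z$ is a $C^1$ manifold form a definable, relatively open, dense subset $Z^{\rm reg}$.
- **(S3)** A definable function of one variable is piecewise monotone. In a definable family the number of pieces is bounded.
- **(S4)** A positive definable function on $(0,1)$ exceeds $t^N$ for some $N$ and all small $t$.

**Definition 2.2.** A nonempty compact subanalytic set $G\subset\mathbb R^n$ is called *$m$-thick* if $AG=\operatorname{cl}\operatorname{int}(AG)$ for almost every $A\in\mathbb R^{m\times n}$.

Let $G'$ be the set of points at which $G$ has local dimension at least $m$. It is compact and definable, and $\dim(G\setminus G')<m$. Thus $G'$ has dimension at least $m$ at each of its own points.

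**Lemma 2.3.** *$G$ is $m$-thick if and only if $AG=AG'$ for every $A$.*

*Proof.* The open set $\operatorname{int}(AG)\setminus AG'$ lies in $A(G\setminus G')$, so it is empty. If $G$ is $m$-thick, then $AG=AG'$ for almost every $A$, and by compactness for every $A$.

Conversely, take a countable dense subset of $(G')^{\rm reg}$. Almost every $A$ is surjective on the tangent spaces at all of these points. Their images are then interior points of $AG'$, and they are dense in $AG'$. $\square$

## 3 A Maximal Inequality for Affine Maps

In this section we estimate averages over planes in $\Omega$. Fix nonnegative Schwartz functions $\chi$ on $\mathbb R^{m\times n}$ and $\kappa$ on $\mathbb R^m$. We require each to be at least $1$ on the unit ball and to have its Fourier transform supported in the unit ball. For $r>0$ and $h,w\in\mathbb R^n$, set

$$T_r(h,w)\varphi(A,z)=\int\chi(B)\,\varphi\big(A+rB,\ z-rAw-rB(h+rw)\big)\,dB.$$

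Every affine map in this average sends $h+rw$ to $Ah+z$. Let $(\Xi,\xi)$ be the frequency variables of $(A,z)$.

**Proposition 3.1.** *Let $E\subset\mathbb R^n$ have diameter at most $\Delta$, and let $J\subset\{1,\dots,L\}$. For $j\in J$, let $w_j:E\to\mathbb R^n$ be $2^{-j}$-Lipschitz. If $\varphi\in L^2(\Omega)$ and $\widehat\varphi$ vanishes for $|\xi|>2^L$, then*

$$\Big\|\sup_{h\in E}\Big|\sum_{j\in J}T_{2^{-j}}(h,w_j(h))\varphi\Big|\,\Big\|_{L^2(\{|A|\le2\})}\le cL\|\varphi\|_2,$$

*where $c$ depends only on $m,n,\Delta$ and $\chi$.*

*Proof.* We take the representative of $\varphi$ that is continuous in $z$, and write $\|\cdot\|_*$ for the norm on the left. Up to a constant factor, Fourier inversion gives

$$T_r(h,w)\varphi(A,z)=\iint\exp\big(i\langle\Xi,A\rangle+i\langle\xi,z-rAw\rangle\big)\,\widehat\chi\big(r[\xi(h+rw)^{\mathsf T}-\Xi]\big)\,\widehat\varphi\,d\Xi\,d\xi.\tag{3.1}$$

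The integrand has compact support, so this function is smooth in $(A,z,h,w)$.

Let $\varphi_{j,0}$ be the part of $\varphi$ with frequencies $|\xi|\le2^j$. For $1\le l\le L$, let $\varphi_{j,l}$ be the part with $2^{j+l-1}<|\xi|\le2^{j+l}$. Then $\varphi=\sum_l\varphi_{j,l}$ for each $j$. We fix $l$ and sum over $j$ first.

Let $\mathcal N$ be a maximal $2^{-l}$-separated subset of $E$. For $q\in\mathcal N$ and $a,b$ in the closed unit ball of $\mathbb R^n$, define

$$g_{j,q}(a,b)=T_{2^{-j}}\big(q+2^{-l}a,\ w_j(q)+2^{-l}b\big)\varphi_{j,l}.$$

Put $x_j(q)=q+2^{-j}w_j(q)$. In (3.1), only the region

$$|\Xi-\xi x_j(q)^{\mathsf T}|\le3\cdot2^j\tag{3.2}$$

contributes to $g_{j,q}$. Let $\mu_{j,q}$ be the $L^2$ norm of $\widehat\varphi_{j,l}$ on this region.

We have $|x_j(q)-x_j(q')|\ge\frac34|q-q'|$. If $l\ge1$, then $|\xi|>2^{j+l-1}$, so a given frequency satisfies (3.2) for boundedly many $q$. If $l=0$, the cardinality of $\mathcal N$ is bounded. In both cases

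$$\sum_q\mu_{j,q}^2\le c\|\varphi_{j,l}\|_2^2.\tag{3.3}$$

Next, for each multi-index $\alpha$,

$$\|\partial^\alpha_{a,b}g_{j,q}(a,b)\|_*\le c_\alpha\mu_{j,q}.\tag{3.4}$$

To see this, note that $2^{-j-l}|\xi|\le1$ and $|A|\le2$. The $(a,b)$-derivatives of $\exp(-ir\langle\xi,Aw\rangle)$ are therefore bounded functions of $(A,\xi)$. Those of the factor $\widehat\chi$ are bounded functions of $(\Xi,\xi)$ supported in (3.2). Apply Plancherel's theorem in $z$, discard the bounded function of $(A,\xi)$, and apply Plancherel's theorem in $A$. This gives (3.4).

Let $l\ge1$, $h\in E$ and $|h-q|\le2^{-l}$. Set $a=2^l(h-q)$ and $b_j=2^l(w_j(h)-w_j(q))$. Since $|b_j|\le2^{-j}$,

$$\Big|\sum_jg_{j,q}(a,b_j)\Big|\le H_q:=\sup_a\Big|\sum_jg_{j,q}(a,0)\Big|+\sum_j2^{-j}\sup_{a,b}|\nabla_bg_{j,q}(a,b)|.$$

For different $j$, the functions $\partial_a^\alpha g_{j,q}(a,0)$ have disjoint $\xi$-supports, so they are orthogonal for $\|\cdot\|_*$. Use Sobolev's inequality in $a$ for the first term of $H_q$. For the second term, use Sobolev's inequality in $(a,b)$ and the Cauchy–Schwarz inequality in $j$. With (3.4), this yields

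$$\|H_q\|_*^2\le c\sum_j\mu_{j,q}^2.$$

Summing over $q$ and using (3.3), we obtain

$$\Big\|\sup_h\Big|\sum_jT_{2^{-j}}(h,w_j(h))\varphi_{j,l}\Big|\,\Big\|_*^2\le c\sum_j\|\varphi_{j,l}\|_2^2\le c\|\varphi\|_2^2.$$

For $l=0$, Sobolev's inequality, (3.3) and (3.4) bound the contribution of each single $j$ by $c\|\varphi\|_2$. Altogether there are at most $2L$ contributions of this size. $\square$

## 4 Touching Positions of Subanalytic Sets

The next lemma moves each point of $G$ to a place where most linear images of $G$ have polynomial thickness. Away from lower-dimensional sets, the displacement has a small Lipschitz constant. The generic bound on derivatives in its proof is a standard device of stratification theory; compare [14].

**Lemma 4.1.** *Let $G$ be a nonempty compact subanalytic set of dimension at least $m$ at each point. There are closed sets $\emptyset=G_{-1}\subset G_0\subset\dots\subset G_n=G$, an integer $N\ge3$, a number $r_0>0$, and maps $w_r:G\to\mathbb R^n$ with $|w_r|\le1$, which have the following properties for $0<r,\tau<r_0$.*

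i) *If $r\le\tau^N$, then $w_r$ is $r$-Lipschitz on each set*
$$E_i(\tau)=\{h\in G_i\mid\operatorname{dist}(h,G_{i-1})\ge\tau\}.$$

ii) *Let $h\in G$, $x=h+rw_r(h)$ and $|A|\le2$. For at least half of the matrices $B$ in the unit ball, in measure, the following holds: if $|\widetilde A-A-rB|\le r^N$, then $\widetilde AG$ contains the open ball of radius $r^N$ about $\widetilde Ax$.*

Here $\operatorname{dist}(h,\emptyset)=\infty$.

*Proof.* Let $\sigma(x)=\min\{1,\operatorname{dist}(x,G\setminus G^{\rm reg})\}$. For $0<\rho<1$, choose definably a maximizer $x(h,\rho)$ of $\sigma$ among the points of $G$ within distance $\rho$ of $h$. Some finite subset of $G^{\rm reg}$ is $\rho$-dense in $G$, so $\inf_h\sigma(x(h,\rho))>0$. By (S4), this infimum is at least $\rho^{N_1}$ for some $N_1\geq1$ and all small $\rho$. Put

$$v(h,\rho)=\frac{x(h,\rho)-h}{\rho},\qquad w_r(h)=r^2v(h,r^3).$$

Then $|v|\le1$ and $h+rw_r(h)=x(h,r^3)$.

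i) Start with $G_n=G$. Call $h\in G_i$ *good* if the maps $v(\cdot,\rho)$, for all small $\rho$, have a common Lipschitz constant on a fixed neighborhood of $h$ in $G_i$. Let $G_{i-1}$ consist of the other points of $G_i$. It is closed and definable. We claim that $\dim G_{i-1}<\dim G_i$ whenever $G_i\ne\emptyset$. This implies $G_{-1}=\emptyset$.

Otherwise $G_{i-1}$ contains a relatively open part of $G_i$ that a definable bi-Lipschitz $C^1$ chart identifies with an open box $Q$. Its dimension is positive, since isolated points are good. The set where $v$ is not $C^1$ has dimension at most $\dim Q$, so its closure meets $Q\times\{0\}$ in a set of smaller dimension. After shrinking $Q$, we may therefore assume that $v$ is $C^1$ on $Q\times(0,\varepsilon)$.

By (S3) and $|v|\le1$, the variations of $v(\cdot,\rho)$ on coordinate lines are uniformly bounded. Hence $\int_Q|D_hv(h,\rho)|\,dh$ is bounded in $\rho$. The limit of $|D_hv(h,\rho)|$ as $\rho\downarrow0$ exists by (S3), and Fatou's lemma shows that it is finite almost everywhere. By definability it is finite on a box. That box is covered by the relatively closed sets

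$$\{h\mid |D_hv(h,\rho)|\le s\text{ for all }\rho<\varepsilon/s\},\qquad s\in\mathbb N.$$

By Baire's theorem one of them contains a smaller open box. Its points are good, a contradiction. The claim follows.

Each $E_i(\tau)$ is compact and consists of good points. As $v$ is bounded, the maps $v(\cdot,\rho)$ have a common Lipschitz constant on $E_i(\tau)$ for small $\rho$. Thus $w_r$ is $r$-Lipschitz on all the sets $E_i(\tau)$ whenever $r$ is below some positive definable function of $\tau$. Now apply (S4).

ii) Let $s_m$ denote the $m$-th singular value. For $t>0$, consider the pairs $(x,\widetilde A)$ with

$$x\in G,\qquad\sigma(x)\ge t,\qquad|\widetilde A|\le4,\qquad s_m(\widetilde A|_{T_xG})\ge t.$$

They form a compact set. By the submersion theorem, there is a common positive radius such that $\widetilde AG$ contains the open ball of that radius about $\widetilde Ax$. By (S4) we may take the radius $t^{N_2}$ for small $t$.

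For $x=x(h,r^3)$, choose a linear isometry $I:\mathbb R^m\to T_xG$. Suppose that $s_m((A+rB)I)<r^2$. Then some column of $r^{-1}AI+BI$ is within $\sqrt m\,r$ of the span of the others. By Fubini's theorem, these $B$ occupy measure $O(r)$ in the unit ball, uniformly in $A$ and $I$.

For every other $B$, the condition $|\widetilde A-A-rB|\le r^3$ gives $s_m(\widetilde A|_{T_xG})\ge r^3$ when $r$ is small. Apply the preceding radius bound with $t=r^{3N_1}$, and enlarge $N$. $\square$

For an arbitrary set $K\subset\mathbb R^m$, define

$$\mathcal O(K)=\operatorname{int}\{\omega\mid K\cap\operatorname{int}(\omega G)\ne\emptyset\},\qquad\mathcal T(K)=\{\omega\mid\operatorname{cl}K\cap\omega G\ne\emptyset\}\setminus\mathcal O(K).$$

We call the elements of the closed set $\mathcal T(K)$ *touching positions*. Theorem 4.2 bounds a whole neighborhood of this set, uniformly in $K$.

**Theorem 4.2.** *Let $G$ be $m$-thick. There are $\gamma>0$ and, for each $R\geq1$, a constant $c_R$ such that*

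$$\operatorname{vol}\{\omega\mid\operatorname{dist}(\omega,\mathcal T(K)\cap\Omega_R)<\delta\}\le c_R\big(\log(1/\delta)\big)^{-\gamma}$$

*for all $K\subset\mathbb R^m$ and $0<\delta<1/2$. In particular, $\mathcal T(K)$ is a null set.*

*Proof.* By Lemma 2.3 we may replace $G$ by $G'$ and use Lemma 4.1. Since $\mathcal T(K/R)=\mathcal T(K)/R$, we may assume $R=1$. No constant below depends on $K$. Fix a large integer $L_0$, and set

$$L_\nu=(5N^2)^\nu L_0,\qquad t_\nu=2^{-L_\nu}.$$

Call $\nu$ *admissible* for $h\in G$ if none of the numbers $\operatorname{dist}(h,G_i)$, $0\le i<n$, lies in $(t_{\nu+1},t_\nu)$. For each $h$, at most $n$ indices are inadmissible.

**Step 1.** Fix $\nu$ and a set $\mathcal A\subset\mathcal T(K)\cap\Omega_1$. Assume that for every $\omega_0\in\mathcal A$ there is $h_0\in G$ such that $\omega_0h_0\in\operatorname{cl}K$ and $\nu$ is admissible for $h_0$. Write $U_\nu$ and $U_{\nu+1}$ for the open neighborhoods of $\mathcal A$ of radii $t_\nu$ and $t_{\nu+1}$. We prove that

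$$\operatorname{vol}U_{\nu+1}\le\theta\operatorname{vol}U_\nu,\tag{4.1}$$

where $\theta<1$ depends only on $G$ and $m$.

Put $t=t_{\nu+1}$, $D=U_\nu\setminus U_{\nu+1}$ and $J=\{j\in\mathbb N\mid2NL_\nu<j\le4NL_\nu\}$. For $r=2^{-j}$ with $j\in J$, we have

$$r\le t_\nu^{2N}\le(t_\nu/2)^N,\qquad t\le t_\nu r^N.\tag{4.2}$$

Let $\omega=(A,z)\in U_{\nu+1}$, so that $|A|\le2$. Choose $\omega_0\in\mathcal A$ within distance $t$ of $\omega$, take a corresponding $h_0$, and put $k=\omega_0h_0$. Let $i$ be the least index with $\operatorname{dist}(h_0,G_i)\le t$, and let $h\in G_i$ be nearest to $h_0$. By admissibility, $h\in E_i(t_\nu/2)$. Moreover, $|\omega h-k|\le ct$.

Fix $r$ as in (4.2), and write $w=w_r(h)$ and $x=h+rw$. For a matrix $B$ supplied by Lemma 4.1 ii) and $|\zeta|\le1$, consider

$$\omega'=(A+rB,\ z-rAw-rBx+t\zeta).$$

We show that $\omega'\in D$. Since $|\omega'-\omega_0|\le cr+2t<t_\nu$, we have $\omega'\in U_\nu$. Also $\omega'x=\omega h+t\zeta$. Hence every $\widetilde\omega$ with $|\widetilde\omega-\omega'|<t$ satisfies

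$$|\widetilde\omega x-k|\le ct<r^N.$$

Both strict inequalities follow from (4.2) when $L_0$ is large. Lemma 4.1 ii) gives $k\in\operatorname{int}(\widetilde\omega G)$, and this interior meets $K$ because $k\in\operatorname{cl}K$. The open ball of radius $t$ about $\omega'$ therefore lies in $\mathcal O(K)$ and misses $\mathcal A$. Thus $\omega'\notin U_{\nu+1}$, as required.

Now set

$$\varphi(A,z)=\int\mathbf 1_D(A,z+t\zeta)\,\kappa(\zeta)\,d\zeta.$$

Then $\|\varphi\|_2^2\le c\operatorname{vol}D$, and $\widehat\varphi$ vanishes for $|\xi|>2^{L_{\nu+1}}$. Since $\chi$ and $\kappa$ are nonnegative, the preceding paragraph shows that, for some $c_0>0$,

$$\max_{0\le i\le n}\ \sup_{h\in E_i(t_\nu/2)}\ \sum_{j\in J}T_{2^{-j}}(h,w_{2^{-j}}(h))\varphi\ \ge\ c_0\,\#J\qquad\text{on }U_{\nu+1}.$$

By (4.2) and Lemma 4.1 i), Proposition 3.1 applies to each $i$. Chebyshev's inequality gives

$$\operatorname{vol}U_{\nu+1}\le c\Big(\frac{L_{\nu+1}}{\#J}\Big)^2\operatorname{vol}D=c_1(\operatorname{vol}U_\nu-\operatorname{vol}U_{\nu+1}).$$

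The constant $c_1$ is independent of $\nu$, because $L_{\nu+1}/\#J=5N/2$. This proves (4.1) with $\theta=c_1/(1+c_1)$.

**Step 2.** For $s\in\mathbb N$, divide the indices $0\le\nu<(n+1)s$ into $n+1$ consecutive blocks of length $s$. Each $h\in G$ has a block consisting entirely of admissible indices. Hence $\mathcal T(K)\cap\Omega_1$ is a union of $n+1$ sets, to each of which (4.1) applies $s$ times in succession. Its neighborhood of radius $t_{(n+1)s}$ therefore has measure at most $c\theta^s$.

For small $\delta$, take the largest $s$ with $t_{(n+1)s}\ge\delta$. This gives the assertion with

$$\gamma=\frac{\log(1/\theta)}{(n+1)\log(5N^2)}.$$

The remaining values of $\delta$ are covered by enlarging the constant. $\square$

## 5 Weak Fenchel Duality in General Position

In this section Theorem 4.2 is applied to the sublevel sets of the objective.

**Definition 5.1.** A *modulus* is a continuous, strictly increasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. It is *exact* for $f$ at $\omega$ if, for some $d\ge0$,

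$$\operatorname{Inf}(VO_\omega)=\operatorname{Inf}\{f(k+u)+d\psi(|u|)e\mid k\in\omega G,\ u\in\mathbb R^m\}.$$

Thus, when $|u|$ is replaced by $\psi(|u|)$ in the dual problem, the single multiplier $(0,d)$ yields the entire primal optimal set. For $\beta>0$ we use the modulus

$$\psi_\beta(t)=\big(\log(2+1/t)\big)^{-\beta},\qquad\psi_\beta(0)=0.$$

**Theorem 5.2** (Generic Stability Theorem). *Let $G$ be $m$-thick, let $\gamma$ be as in Theorem 4.2, and let $0<\beta<\gamma/p$. Let $f:\mathbb R^m\to Y$ be locally bounded. For almost every $\omega$ there is $d\ge0$ such that*

$$P(\omega')+d\psi_\beta(|\omega'-\omega|)e\subset P(\omega),\qquad P(\omega)+d\psi_\beta(|\omega'-\omega|)e\subset P(\omega')\tag{5.1}$$

*whenever $|\omega'-\omega|\le1$. If $f$ is also bounded below, then $\psi_\beta$ is exact at each such $\omega$.*

*Proof.* It suffices to treat $\omega\in\Omega_R$ for a fixed $R$. The values of $f$ on the sets $\omega'G$, $\omega'\in\Omega_{R+1}$, form a bounded set $Y_0$. Put $\varepsilon_i=2^{-\beta i}$ and $\delta_i=\exp(-2^i)$.

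The order interval $[0,\varepsilon_ie]$ contains a ball of radius proportional to $\varepsilon_i$. Hence there is a set $\Lambda_i\subset Y$ of at most $c\varepsilon_i^{-p}$ points such that every $y\in Y_0$ admits $y'\in\Lambda_i$ with

$$y\le y'\le y+\varepsilon_ie.\tag{5.2}$$

By Theorem 4.2, the $\delta_i$-neighborhoods of the sets $\mathcal T(K_{y'})\cap\Omega_{R+1}$, $y'\in\Lambda_i$, have total measure at most $c\,2^{(\beta p-\gamma)i}$. These bounds are summable. By the Borel–Cantelli lemma, for almost every $\omega\in\Omega_R$ and all $i\ge i_0(\omega)$, the open ball $W_i$ of radius $\delta_i$ about $\omega$ misses every $\mathcal T(K_{y'})$ with $y'\in\Lambda_i$.

The complement of $\mathcal T(K_{y'})$ is the disjoint union of two open sets. One is $\mathcal O(K_{y'})$, and on the other the image of $G$ misses $\operatorname{cl}K_{y'}$. Since $W_i$ is connected, the truth of $y'\in P(\omega')$ does not depend on $\omega'\in W_i$. With (5.2), we get

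$$P(\omega_1)+\varepsilon_ie\subset P(\omega_2)\qquad\text{for all }\omega_1,\omega_2\in W_i.$$

If $\delta_{i+1}\le|\omega'-\omega|<\delta_i$, then $\varepsilon_i\le c\psi_\beta(|\omega'-\omega|)$. This proves (5.1) for $|\omega'-\omega|<\delta_{i_0}$. For the remaining $\omega'$, enlarge $d$ and use the boundedness of $Y_0$.

Finally, (5.1) gives $f(k+u)+d\psi_\beta(|u|)e\in P(\omega)$ for $k\in\omega G$ and $|u|\le1$. If $f\ge y_0$, enlarge $d$ until $y_0+d\psi_\beta(1)e\in P(\omega)$. The same membership then holds for every $u$. Since $u=0$ is allowed, $\psi_\beta$ is exact. $\square$

We now obtain the characterization announced in the introduction.

**Theorem 5.3** (Generic Strong Duality Theorem). *Let $G\subset\mathbb R^n$ be nonempty, compact and subanalytic, and let $m,p\ge1$. The following are equivalent.*

i) *$G$ is $m$-thick.*

ii) *For every $K\subset\mathbb R^m$ and almost every $\omega$, the relation $\operatorname{cl}K\cap\omega G\ne\emptyset$ implies $K\cap\operatorname{int}(\omega G)\ne\emptyset$.*

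iii) *For every $f:\mathbb R^m\to Y\cup\{+\infty\}$ bounded below, $\operatorname{Inf}(VO_\omega)=\operatorname{Sup}(D^w_\omega)$ for almost every $\omega$.*

iv) *There is $\beta>0$ such that, for every locally bounded $f:\mathbb R^m\to Y$ bounded below, $\psi_\beta$ is exact at almost every $\omega$.*

v) *There is a modulus which, for every bounded continuous $f:\mathbb R^m\to Y$, is exact at almost every $\omega$.*

*Proof.* Theorem 4.2 gives i) $\Rightarrow$ ii). Applying ii) to the sets $K_y$, $y\in\mathbb Q^p$, and using Lemma 2.1 i), we obtain ii) $\Rightarrow$ iii). Theorem 5.2 gives i) $\Rightarrow$ iv), and iv) $\Rightarrow$ v) is immediate.

Assume that i) fails. We disprove both v) and iii). By Lemma 2.3 there are $A_0$ and $x_0\in G$ with $A_0x_0\notin A_0G'$. Choose a closed ball $S$ about $A_0x_0$ and an open ball $W$ about $(A_0,0)$ such that

$$\omega x_0\in S,\qquad\omega G'\cap S=\emptyset\qquad(\omega\in W).$$

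Each set $A(G\setminus G')$ is null in $\mathbb R^m$. By Fubini's theorem, $\{\omega\in W\mid k\in\omega G\}$ is null for every $k\in S$.

Let $\psi$ be any modulus. For $i\ge1$, choose $\delta_i\downarrow0$ with $a_i:=\sqrt{\psi(\delta_i)}\le2^{-i}$, and a finite $\delta_i$-dense set $S_i\subset S$. Choose $\eta_i>0$ so small that

$$\operatorname{vol}\{\omega\in W\mid\operatorname{dist}(S_i,\omega G)\le\eta_i\}\le2^{-i-1}\operatorname{vol}W.$$

Removing these sets from $W$ leaves a set $W_0$ of positive measure. Define the bounded continuous function

$$f(k)=-\sum_ia_i\big(1-\operatorname{dist}(k,S_i)/\eta_i\big)_+\,e.$$

For $\omega\in W_0$ we have $P(\omega)=C$. On the other hand, $\omega x_0+u_i\in S_i$ for some $|u_i|\le\delta_i$. For each $d$ and all large $i$,

$$f(\omega x_0+u_i)+d\psi(|u_i|)e\le(-a_i+da_i^2)e\in-\operatorname{int}C.$$

So $\psi$ is not exact at any point of $W_0$, and v) fails. Lemma 2.1 ii), with $K=\bigcup_iS_i$, shows that iii) fails as well. $\square$

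Taking $K=\operatorname{dom}f$ in ii) shows that, for $m$-thick $G$, almost every feasible position satisfies the classical Fenchel qualification $\operatorname{dom}f\cap\operatorname{int}(\omega G)\ne\emptyset$.

## 6 Limits of the Duality Theorem

Example 6.1 shows that $G=\operatorname{cl}\operatorname{int}G$ is not sufficient without subanalyticity.

**Example 6.1.** Let $m=n=1$. Let $E$ be the middle-thirds Cantor set, and let $K=\{x_1,x_2,\dots\}$ be a dense subset of $E$. Choose $\eta_i\downarrow0$ with $\sum_i\operatorname{vol}(E+[-\eta_i,\eta_i])\le1/2$. The set

$$G=E\cup\bigcup_i[x_i-\eta_i,x_i+\eta_i]$$

is compact and is the closure of its interior.

For $1/3\le a\le1$, it is classical [18] that $E-aE=[-a,1]$. Indeed, the four differences of first-generation intervals cover $[-a,1]$, and one iterates. Thus $aG+z$ meets $\operatorname{cl}K$ for every $z\in[-a,1]$. It meets $K$ only if

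$$z\in(K-aE)\cup\bigcup_i\big(E-ax_i+[-\eta_i,\eta_i]\big),$$

and this set has measure at most $1/2$. By Lemma 2.1 ii), one bounded objective has a duality gap on a set of pairs $(a,z)$ of positive measure.

Example 6.2 shows that Theorem 5.3 cannot be reached through stability in the sense of [13], and that no single power $t^\alpha$ serves all thick sets.

**Example 6.2.** Let $m=n=2$, $Y=\mathbb R$, $C=\mathbb R_+$ and $e=1$. For an integer $q\ge2$, consider the $2$-thick set

$$G=\{x\mid0\le x_1\le1,\ |x_2|\le x_1^q\}.$$

Fix $2/(q+1)<\lambda<\alpha\le1$. Choose a ball $W$ about the identity map on which $|z|<1/2$ and $(Ax)_1\ge x_1/2$ for all $x\in G$. For small $\delta_i\downarrow0$, put

$$S_i=\delta_i\mathbb Z^2\cap[-1,1]^2,\qquad H_i=\{x\in G\mid x_1\le2\delta_i^\lambda\}.$$

The positions $\omega\in W$ for which $\omega H_i$ meets $S_i$ have measure $O(\delta_i^{\lambda(q+1)-2})$. Choose $\delta_i$ decreasing rapidly, and then $\eta_i>0$ sufficiently small. There is then a set $W_0\subset W$ of positive measure on which $\operatorname{dist}(\omega H_i,S_i)>\eta_i$ for all $i$. The function

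$$f(k)=\max\{k_1,-1\}-\sup_i\delta_i^\lambda\big(1-\operatorname{dist}(k,S_i)/\eta_i\big)_+$$

is continuous and bounded below.

Let $\omega\in W_0$. The $i$-th term of the supremum vanishes on $\omega H_i$, while $(\omega x)_1\ge z_1+\delta_i^\lambda$ for $x\in G\setminus H_i$. Hence the optimal value is $z_1$. However, $z+u_i\in S_i$ for some $|u_i|\le\delta_i$, and

$$f(z+u_i)+d|u_i|^\alpha\le z_1+\delta_i-\delta_i^\lambda+d\delta_i^\alpha<z_1$$

for each $d$ and all large $i$. So $t^\alpha$ is not exact at any point of $W_0$. The case $\alpha=1$ shows that the value map has no weak subgradient at $0$.

## 7 Concluding Remarks

We have characterized the compact subanalytic feasible sets for which weak Fenchel duality holds in almost every affine position for each objective bounded below. The same sets are exactly those that admit one penalty function for all locally bounded objectives bounded below.

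We do not claim that the logarithmic modulus is optimal. Three questions are left open. The first is whether each thick set admits a power modulus, with an exponent depending on $G$, $m$ and $p$. The second is whether translations alone suffice for every compact subanalytic set that is the closure of its interior. The third is which thick sets give generic stability in the sense of [13] for all continuous scalar objectives bounded below.

## References

[1] A.Y. Azimov and R.N. Gasimov, On weak conjugacy, weak subdifferentials and duality with zero gap in nonconvex optimization, *Int. J. Appl. Math.* 1 (1999) 171–192.

[2] J. Bolte, A. Hochart and E. Pauwels, Qualification conditions in semialgebraic programming, *SIAM J. Optim.* 28 (2018) 1867–1891.

[3] J.V. Burke, Calmness and exact penalization, *SIAM J. Control Optim.* 29 (1991) 493–497.

[4] M. Christ, J. Duoandikoetxea and J.L. Rubio de Francia, Maximal operators related to the Radon transform and the Calderón–Zygmund method of rotations, *Duke Math. J.* 53 (1986) 189–209.

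[5] F.H. Clarke, A new approach to Lagrange multipliers, *Math. Oper. Res.* 1 (1976) 165–174.

[6] A. Córdoba, The Kakeya maximal function and the spherical summation multipliers, *Amer. J. Math.* 99 (1977) 1–22.

[7] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996) 497–540.

[8] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Transversality and alternating projections for nonconvex sets, *Found. Comput. Math.* 15 (2015) 1637–1651.

[9] F. García-Castaño and M.Á. Melguizo-Padial, Norm-cone conjugation for nonconvex optimization: scalar duality and exact distance penalization, arXiv:2607.13495 (2026).

[10] X.X. Huang, K.L. Teo and X.Q. Yang, Calmness and exact penalization in vector optimization with cone constraints, *Comput. Optim. Appl.* 35 (2006) 47–67.

[11] A.D. Ioffe, A Sard theorem for tame set-valued mappings, *J. Math. Anal. Appl.* 335 (2007) 882–901.

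[12] Y. Küçük, İ. Atasever and M. Küçük, Weak Fenchel and weak Fenchel–Lagrange conjugate duality for nonconvex scalar optimization problems, *J. Global Optim.* 54 (2012) 813–830.

[13] Y. Küçük, İ. Atasever Güvenç and M. Küçük, Weak conjugate duality for nonconvex vector optimization, *Pac. J. Optim.* 13 (2017) 75–103.

[14] T.L. Loi, Verdier and strict Thom stratifications in o-minimal structures, *Illinois J. Math.* 42 (1998) 347–356.

[15] O. Nikodym, Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles, *Fund. Math.* 10 (1927) 116–168.

[16] T. Tanino, On supremum of a set in a multi-dimensional space, *J. Math. Anal. Appl.* 130 (1988) 386–397.

[17] T. Tanino, Conjugate duality in vector optimization, *J. Math. Anal. Appl.* 167 (1992) 84–97.

[18] W.R. Utz, The distance set for the Cantor discontinuum, *Amer. Math. Monthly* 58 (1951) 407–408.
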